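# On the ordering of optimal thresholds in queues with arrival and departure ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust single-stage queue of Jain, Lim and Shanthikumar. Arrival and departure intensities are controlled, up to constant capacities, to maximize discounted profit, and model errors in the two processes are penalized by relative entropy with separate weights. A threshold policy is known to be optimal. We determine exactly when one pair of weights gives a threshold no larger than another pair for all capacities, costs and discount rates. The answer is a set of three inequalities, and it implies two monotonicity properties previously observed only numerically. We also prove that once suitable effective rates are held fixed, neither kind of ambiguity can raise the threshold. Finally, we find the growth of the threshold at high volume. When the effective rates are equal, any fixed amount of ambiguity replaces square-root growth by logarithmic growth.

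**Keywords** Threshold control · Relative entropy · Comparative statics · Intensity control

**Mathematics Subject Classification** 60K25 · 90B22 · 93E20

## 1 Introduction

Consider a queue whose operator pays for each job admitted, is paid for each job completed, and bears a linear holding cost in between. She controls the arrival and departure intensities so as to maximize discounted profit, but she doubts her model of both processes. She therefore plans against an adversary, "nature", who may distort the intensities at a price proportional to relative entropy. The price is $\theta_A$ for arrivals and $\theta_D$ for departures, so a small $\theta$ means much ambiguity.

Without ambiguity a threshold policy is optimal (Chen and Yao [2]). Jain, Lim and Shanthikumar [9] introduced the model with two prices. They showed that a threshold policy remains optimal and that the threshold is nonincreasing in $\theta_A$. Their experiments suggested that it is nondecreasing in $\theta_D$, and also in the common value when $\theta_A=\theta_D$. Doubt about arrivals and doubt about departures thus seem to compete, which leads to two questions. (i) How much of one kind of doubt is sure to outweigh a given amount of the other? That is, when can the thresholds of two operators be ranked *without knowing anything about the system they run*? (ii) Why do the two kinds of doubt compete at all?

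We answer (i) completely. Write $a=1/\theta_A$ and $d=1/\theta_D$. The threshold of operator 1 is at most that of operator 2 for all capacities, costs and discount rates if and only if

$$
d_1\ge d_2,\qquad d_1-a_1\ge d_2-a_2,\qquad a_2d_1\ge a_1d_2. \tag{1}
$$

Both numerical observations of [9] are special cases. So is the fact that the robust threshold is at most the nominal one in every system exactly when $\theta_D\le\theta_A$.

For (ii), we attach to each process an effective rate, which falls as ambiguity grows. With these rates held fixed, more ambiguity of *either* kind can only lower the threshold. Arrival ambiguity therefore raises the threshold only by reducing the effective load. The effect that remains at fixed effective rates can be large. If both capacities equal $z$, the nominal threshold is of order $\sqrt z$. For fixed $\theta_A=\theta_D=\theta<\infty$ and a margin of $m$ per job, it is

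$$
\frac{\theta}{m}\,(2\ln z-\ln\ln z)+O(1).
$$

The closest earlier results are those of [9]. The dependence of thresholds on rates and costs in nominal models is studied by Çil, Örmeci and Karaesmen [3], and structural properties of robust models by Turgay, Karaesmen and Örmeci [11]. Cohen [4, 5] allows separate arrival and service ambiguity in a heavy-traffic problem and proves continuity of the optimal barrier in the ambiguity. In his limit the two parameters of a class enter only through their average, so the competition studied here is absent. For a single ambiguity parameter, Cohen, Hening and Sun [6] prove monotonicity of a harvesting threshold for a diffusion. Wang and Pang [12] compare risk-averse and risk-neutral thresholds in a batching problem.

Like [4, 6], we use a shooting argument. The additional step is a change of variable, depending on $\theta_D$, after which the equations of different operators can be compared term by term.

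Section 2 sets up the model, and Sect. 3 reduces the threshold to a passage time of a scalar recursion. The comparison theorems are proved in Sect. 4, where we also identify the property of relative entropy behind them. High-volume systems are treated in Sect. 5.

## 2 Model formulation

We recall the nominal and robust models of [9] and then define the effective rates.

### 2.1 Nominal model

The number of jobs at time $t$ is $X_t=x_0+A_t-D_t$, where $A$ and $D$ count arrivals and departures. The operator chooses predictable intensities $\lambda_t\in[0,y]$ and $\mu_t\in[0,z]$, with $\mu_t=0$ when the queue is empty. The capacities $y,z$ are positive constants.

A departure earns $\tilde p$, an arrival costs $\tilde c$, the holding cost rate is $h$, and the discount rate is $\delta>0$. Put $p=\tilde p+h/\delta$ and $c=\tilde c+h/\delta$. After integration by parts, the profit is, up to a constant,

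$$
\mathbb E\int_0^\infty e^{-\delta t}(p\mu_t-c\lambda_t)\,dt .
$$

We assume $p>c>0$ and write $m=p-c$. A *system* is a choice of $(y,z,p,c,\delta)$.

### 2.2 Robust model

Nature replaces the intensities by $\kappa_t\lambda_t$ and $\eta_t\mu_t$. Here $\kappa,\eta$ are nonnegative predictable processes under which the expected discounted number of jumps is finite. Let

$$
\ell(\kappa)=\kappa\ln\kappa-\kappa+1 .
$$

Weighting the two parts of the discounted relative entropy [8] separately gives the problem

$$
\sup_{\lambda,\mu}\ \inf_{\kappa,\eta}\ \mathbb E\int_0^\infty e^{-\delta t}\Big(\mu_t\big[p\eta_t+\theta_D\ell(\eta_t)\big]+\lambda_t\big[-c\kappa_t+\theta_A\ell(\kappa_t)\big]\Big)dt, \tag{2}
$$

where the expectation is taken under the distorted intensities. We write $\phi=(\theta_A,\theta_D)\in(0,\infty]^2$. An infinite weight means that the corresponding process cannot be distorted.

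For $s\ge0$ define

$$
f_\theta(s)=\min_{\kappa\ge0}\{\kappa s+\theta\ell(\kappa)\},\qquad f_\infty(s)=s. \tag{3}
$$

Then $f_\theta(s)=\theta f(s/\theta)$ with $f(s)=1-e^{-s}$. We abbreviate $f_{\theta_A}$ and $f_{\theta_D}$ to $f_A$ and $f_D$.

Section 3 uses only the following properties. The minimum in (3) is attained in $[0,1]$, and $f_\theta$ is concave, strictly increasing and 1-Lipschitz, with $f_\theta(0)=0$.

### 2.3 Effective rates

A stream of nominal rate $z$ that pays $m$ per event has worst-case penalized profit rate $zf_\theta(m)$. Accordingly we define the *effective rates* $\hat y,\hat z$, the *effective load* $\rho$, and a scaled discount rate $\varepsilon$ by

$$
\hat y=\frac{yf_A(m)}{m},\qquad \hat z=\frac{zf_D(m)}{m},\qquad \rho=\frac{\hat y}{\hat z},\qquad \varepsilon=\frac{\delta}{m\hat z}. \tag{4}
$$

The rates $\hat y,\hat z$ are effective capacities of Poisson processes in the sense of Wu and Negi [13]. If $\theta_A=\theta_D$, then $\rho=y/z$.

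## 3 Characterization of optimal threshold

Let $F(u)=zf_D((p-u)^+)$ and $G(u)=yf_A((u-c)^+)$. For a function $V$ on the nonnegative integers, put $u_x=V(x+1)-V(x)$ and $u_{-1}=p$. The dynamic programming equation of (2) is

$$
\delta V(x)=F(u_{x-1})+G(u_x),\qquad x\ge0. \tag{5}
$$

For relative entropy the next result is due to [9]. We include a short proof because other penalties are needed in Sect. 4.3.

**Proposition 1** *Equation (5) has a unique bounded solution $V$. It is the value of (2), and it satisfies $p\ge u_0\ge u_1\ge\dots\ge0$. The number*

$$
N=\#\{x\ge0:u_x\ge c\}
$$

*is finite. It is optimal to serve at rate $z$ whenever $x\ge1$, and to admit at rate $y$ if $x<N$ and at rate $0$ otherwise.*

*Proof* Let $\nu=y+z$ and

$$
TV(x)=\frac{\nu V(x)+F(u_{x-1})+G(u_x)}{\delta+\nu}.
$$

The function $F$ is nonincreasing and $z$-Lipschitz, and $G$ is nondecreasing and $y$-Lipschitz. Hence $T$ is monotone. Adding a constant $k$ to $V$ adds $\nu k/(\delta+\nu)$ to $TV$. So $T$ is a contraction on bounded functions, and (5) has a unique bounded solution.

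The difference $TV(x+1)-TV(x)$, multiplied by $\delta+\nu$, equals

$$
\nu u_x+F(u_x)-G(u_x)-F(u_{x-1})+G(u_{x+1}).
$$

This is nondecreasing in each of $u_{x-1},u_x,u_{x+1}$, and it equals $\nu u$ when all three equal $u$. Therefore $T$ preserves the property $p\ge u_0\ge u_1\ge\dots\ge0$, and the fixed point has this property. Since $V$ is bounded and $c>0$, we have $N<\infty$.

By the martingale characterization of intensities [1], the payoff of any pair of controls is $V(x_0)$ plus the expected discounted integral of

$$
\lambda\big[\kappa(u_x-c)+\theta_A\ell(\kappa)\big]+\mu\big[\eta(p-u_{x-1})+\theta_D\ell(\eta)\big]-\delta V(x),\qquad x=X_{t-}.
$$

Under the stated policy this expression is nonnegative for all $\kappa,\eta$, by (3) and (5). If nature uses the minimizers in (3), with $\kappa=1$ when $u_x<c$, it is nonpositive for all $\lambda,\mu$. These strategies therefore form a saddle point with value $V(x_0)$. □

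We call $N$, or $N(\phi)$, the *threshold*. As in [9], a tie is resolved in favor of admission. In the notation of that paper, $N=b+1$.

We now solve (5) downward from the threshold in a rescaled variable. Define

$$
R_\theta(s)=\frac{f_\theta(s)}{f_\theta(m)},\qquad \tau(u)=1-R_{\theta_D}(p-u)\quad(u\le p).
$$

The function $\tau$ is convex and strictly increasing, with $\tau(c)=0$ and $\tau(p)=1$. For $w\in[0,1]$ let

$$
U(w)=\tau^{-1}(w)\in[c,p],\qquad \psi(w)=R_{\theta_A}\big(U(w)-c\big).
$$

Both functions are increasing and concave. Since $\psi(0)=0$ and $\psi(1)=1$, we have $w\le\psi(w)\le1$. Set $w_0=0$ and, as long as $w_j\le1$,

$$
w_{j+1}=\rho\,\psi(w_j)+\varepsilon S_j,\qquad S_j=\sum_{i=0}^jU(w_i). \tag{6}
$$

Note that $c(j+1)\le S_j\le p(j+1)$. By induction $w_{j+1}-w_j\ge\varepsilon c$, so the sequence increases and eventually exceeds 1.

**Theorem 1** *The threshold is the unique index $N$ such that $w_N\le1<w_{N+1}$.*

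*Proof* Let $N$ be the threshold and let $n\in\{N,N+1\}$, so that $G(u_n)=0$. Put $v_j=u_{n-1-j}$ for $0\le j\le n$. In particular $v_n=p$. Subtract (5) at state $n-1-j$ from (5) at state $n$, and divide by $zf_D(m)$. For $0\le j<n$ this gives

$$
\tau(v_{j+1})=\tau(v_0)+\rho R_{\theta_A}\big((v_j-c)^+\big)+\varepsilon\sum_{i=0}^jv_i. \tag{7}
$$

First take $n=N$. Then $\tau(v_0)\ge0=w_0$. Suppose $w_i\le\tau(v_i)$ for all $i\le j$. Then $U(w_i)\le v_i$ for these $i$, and (6) and (7) give $w_{j+1}\le\tau(v_{j+1})$. By induction $w_N\le\tau(p)=1$.

Now take $n=N+1$. Then $v_0=u_N<c$, so $\tau(v_0)<0=w_0$. The same induction with the inequalities reversed gives $\tau(v_j)<w_j$ for $j\le N+1$. Hence $w_{N+1}>\tau(p)=1$. □

**Corollary 1**

(a) *$N\ge1$ if and only if $zf_D(m)\ge\delta c$.*

(b) *If $\rho<1$, then $N+1>(1-\rho)/(\varepsilon p)$.*

(c) *If $\rho>1$ and $N\ge1$, then $\rho^{N-1}\le1/(\varepsilon c)$.*

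*Proof* Use, respectively, $w_1=\varepsilon c$, the bound $1<w_{N+1}\le\rho+\varepsilon p(N+1)$, and $w_{j+1}\ge\rho w_j$. □

## 4 Effect of ambiguity parameters on the threshold

In this section we compare two problems with the same $p,c,\delta$. Their data carry subscripts 1 and 2, so that $\phi_i=(\theta_{iA},\theta_{iD})$.

**Lemma 1** *If $\varepsilon_1\ge\varepsilon_2$, and if $U_1\ge U_2$ and $\rho_1\psi_1\ge\rho_2\psi_2$ on $[0,1]$, then $N_1\le N_2$.*

*Proof* The functions $U_i$ and $\psi_i$ are increasing. By induction in (6), the first sequence dominates the second up to index $N_1$. Now apply Theorem 1. □

### 4.1 Comparison at fixed effective rates

The property of relative entropy that we need is

$$
\frac{f(rs)}{f(s)}\ \text{ is nondecreasing in } s>0 \text{ for each } r\in(0,1). \tag{E}
$$

For differentiable $f$, logarithmic differentiation shows that (E) holds exactly when the elasticity $sf'(s)/f(s)$ is nonincreasing. For $f(s)=1-e^{-s}$ the elasticity is $s/(e^s-1)$, so (E) holds.

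By (E), and because concavity gives $R_\theta(s)\ge s/m=R_\infty(s)$,

$$
R_\theta(s)\ \text{ is nonincreasing in }\theta\in(0,\infty]\text{ for each }s\in[0,m]. \tag{8}
$$

**Theorem 2** *Consider two problems with the same $p,c,\delta$ and possibly different capacities. If*

$$
\theta_{1A}\le\theta_{2A},\qquad\theta_{1D}\le\theta_{2D},\qquad\hat z_1\le\hat z_2,\qquad\rho_1\ge\rho_2,
$$

*then $N_1\le N_2$. In particular, at fixed effective rates the threshold is nondecreasing in both $\theta_A$ and $\theta_D$, and it is at most the nominal threshold for capacities $\hat y,\hat z$.*

*Proof* By (8), $\tau_1\le\tau_2$ on $[c,p]$, so $U_1\ge U_2$. Using (8) again,

$$
\psi_1=R_{\theta_{1A}}(U_1-c)\ge R_{\theta_{2A}}(U_1-c)\ge R_{\theta_{2A}}(U_2-c)=\psi_2 .
$$

Also $\varepsilon_1\ge\varepsilon_2$ by (4), so Lemma 1 applies. □

At fixed effective rates, the dependence on $\theta_A$ is thus the reverse of the dependence at fixed capacities found in [9, Proposition 3].

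### 4.2 Comparison in every system

Now let two operators face the same system. We first fix the costs and vary only the capacities.

**Theorem 3** *Fix $p,c,\delta$. Then $N(\phi_1)\le N(\phi_2)$ for all $y,z>0$ if and only if*

$$
\theta_{1D}\le\theta_{2D}\qquad\text{and}\qquad\frac{f_{1A}(m)}{f_{1D}(m)}\ge\frac{f_{2A}(m)}{f_{2D}(m)}. \tag{9}
$$

*If the second inequality fails, then $N(\phi_1)/N(\phi_2)\to\infty$ along a sequence of capacities.*

*Proof* Assume (9). Then $\hat z_1\le\hat z_2$ and $\rho_1\ge\rho_2$. If $\theta_{1A}\le\theta_{2A}$, Theorem 2 applies. If $\theta_{1A}>\theta_{2A}$, then $f_{1A}\ge f_{2A}$. We still have $U_1\ge U_2$ and $f_{1D}(m)\le f_{2D}(m)$, so

$$
\rho_1\psi_1=\frac{y f_{1A}(U_1-c)}{zf_{1D}(m)}\ge\frac{y f_{2A}(U_2-c)}{zf_{2D}(m)}=\rho_2\psi_2,
$$

and Lemma 1 applies.

Conversely, suppose $\theta_{1D}>\theta_{2D}$. Since $f_\theta(m)$ is strictly increasing in $\theta$, we can choose $z$ with $zf_{2D}(m)<\delta c<zf_{1D}(m)$. Corollary 1(a) gives $N(\phi_2)=0<N(\phi_1)$.

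Suppose instead that the second inequality in (9) fails. Choose the ratio $y/z$ so that $\rho_1<1<\rho_2$, and let $z\to\infty$ with this ratio fixed. By Corollary 1, $N(\phi_1)$ grows at least linearly in $z$, while $1\le N(\phi_2)=O(\ln z)$. □

Letting the margin vary as well gives the main result.

**Theorem 4** *Let $a_i=1/\theta_{iA}$ and $d_i=1/\theta_{iD}$, with $1/\infty=0$. Then $N(\phi_1)\le N(\phi_2)$ in every system if and only if*

$$
d_1\ge d_2,\qquad d_1-a_1\ge d_2-a_2,\qquad a_2d_1\ge a_1d_2 .
$$

*Proof* Let $L(x)=-\ln\int_0^1e^{-xs}\,ds$, so that $f_{1/a}(m)=me^{-L(am)}$. By Theorem 3, the ordering holds in every system exactly when $d_1\ge d_2$ and

$$
L(a_1m)-L(a_2m)\le L(d_1m)-L(d_2m)\qquad\text{for all }m>0. \tag{10}
$$

The function $L$ is increasing, it is concave by Hölder's inequality, and $L'(0)=1/2$. Moreover $xL'(x)=1-x/(e^x-1)$ is increasing. Hence $L(kx)-L(x)$ is nondecreasing in $x$ for each $k>1$.

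*Necessity.* Dividing (10) by $m$ and letting $m\to0$ gives $a_1-a_2\le d_1-d_2$. Next write the second inequality of (9) as

$$
\frac1{f_{1A}(m)f_{2D}(m)}\le\frac1{f_{2A}(m)f_{1D}(m)}.
$$

As $m\to\infty$ we have $1/f_{1/a}(m)\to a$, including when $a=0$. This gives $a_1d_2\le a_2d_1$.

*Sufficiency.* The right side of (10) is nonnegative, so we may assume $a_1>a_2$. If $a_2\ge d_2$, concavity and $a_1-a_2\le d_1-d_2$ give

$$
L(a_1m)-L(a_2m)\le L\big((d_2+a_1-a_2)m\big)-L(d_2m)\le L(d_1m)-L(d_2m).
$$

If $a_2<d_2$, then $a_2d_1\ge a_1d_2>0$, so $a_2>0$. The ratio $k=a_1/a_2$ satisfies $1<k\le d_1/d_2$, and

$$
L(ka_2m)-L(a_2m)\le L(kd_2m)-L(d_2m)\le L(d_1m)-L(d_2m).
$$

Thus (10) holds in both cases. □

The theorem gives an exact exchange rate between the two kinds of ambiguity. Start from $(a,d)$ with $d>0$, and increase these by $\Delta a,\Delta d\ge0$. The threshold rises in no system if and only if

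$$
\Delta a\le\min\{1,\,a/d\}\,\Delta d .
$$

**Corollary 2**

(a) *In every system, $N$ is nondecreasing in $\theta_D$ and nonincreasing in $\theta_A$.*

(b) *The map $k\mapsto N(k\theta_A,k\theta_D)$, $k>0$, is nondecreasing in every system if and only if $\theta_D\le\theta_A$.*

(c) *$N(\theta_A,\theta_D)\le N(\infty,\infty)$ in every system if and only if $\theta_D\le\theta_A$. If $\theta_D>\theta_A$, the ratio of the robust threshold to the nominal one is unbounded over systems.*

*Proof* Substitute in Theorem 4. The last assertion follows from Theorem 3, because $f_A(m)<f_D(m)$ when $\theta_A<\theta_D$. □

The statement about $\theta_A$ in (a) is [9, Proposition 3]. The statement about $\theta_D$, and (b) with $\theta_A=\theta_D$, are the properties observed in Figs. 2 and 3 of that paper.

### 4.3 Other penalties

Replace $\ell$ in (2) by any convex lower semicontinuous function $\ell:[0,\infty)\to[0,\infty]$ with $\ell(1)=0$. Assume that $f(s)=\min_\kappa\{\kappa s+\ell(\kappa)\}$ is strictly increasing on $[0,\infty)$. The properties listed after (3) still hold, and so do Sect. 3 and Lemma 1.

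**Theorem 5** *For such a penalty, (E) implies the conclusions of Theorem 2, and it implies that $N(\theta,\theta)$ is nondecreasing in $\theta$ in every system. If $f$ is bounded, then (E) is also necessary for Theorem 2, even for its special case of equal effective rates.*

*Proof* The proof of Theorem 2 used only (E) and concavity. When $\theta_A=\theta_D=\theta$, the load $\rho=y/z$ is constant and $\hat z$ is nondecreasing in $\theta$. This gives the claim about $N(\theta,\theta)$.

Now suppose that $f$ is bounded and (E) fails. Take $c=\delta=1$ and $p=2$, so that $m=1$. There are $r\in(0,1)$ and $\theta_{1A}<\theta_{2A}$ with $R_{\theta_{1A}}(r)<R_{\theta_{2A}}(r)$.

Since $f$ is bounded and increasing, $R_\theta(1-r)\to1$ as $\theta\to0$. We can therefore choose a common $\theta_D$ with $0<\tau(1+r)<1/3$, and then a common $\hat z$ with $\varepsilon=\tau(1+r)$. In both problems $U(w_1)=1+r$. In problem $i$,

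$$
w_2=\rho R_{\theta_{iA}}(r)+\varepsilon(2+r),\qquad\text{where }\varepsilon(2+r)<1 .
$$

Choose a common $\rho$ for which $w_2<1$ in problem 1 and $w_2>1$ in problem 2, and choose the capacities to realize $\hat z$ and $\rho$. Then $N_1\ge2$ and $N_2=1$. □

Condition (E) covers the Cressie–Read penalties [7] of every order $\gamma<1$, including the Hellinger and reverse entropy penalties. For these, $f'(s)=(1+(1-\gamma)s)^{-1/(1-\gamma)}$. The reciprocal of the elasticity is $\int_0^1f'(rs)/f'(s)\,dr$, and its integrand increases in $s$.

Convexity of the penalty alone does not give monotonicity when $\theta_A=\theta_D$.

**Example** Let $\ell(\kappa)=|1-\kappa|$ for $\kappa\ge1/2$ and $\ell(\kappa)=\infty$ otherwise. Then $f_\theta(s)=\min\{s,(s+\theta)/2\}$. Take $c=\delta=1$, $p=8$, $y=6$, $z=2$ and $\theta_A=\theta_D=\theta\le1$. We find

$$
w_1=\frac1{7+\theta},\qquad U(w_1)=2,\qquad w_2=\frac{6+3\theta}{7+\theta}.
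$$

Thus $N\ge2$ at $\theta=1/4$, but $N=1$ at $\theta=1$.

## 5 Threshold control at high volume

We return to relative entropy and measure the size of the effects found in Sect. 4. In the undiscounted nominal model, Naor's formula [10] shows that the threshold grows linearly, as a square root, or logarithmically in the volume, according as the load is below, equal to, or above one. Under ambiguity the dividing quantity is the effective load, and the middle case changes.

Put

$$
\alpha=\frac yz\,e^{m/\theta_D},\qquad\beta=\frac zy\,e^{m/\theta_A}.
$$

Differentiation gives

$$
U'=f_D(m)\,e^{(p-U)/\theta_D},\qquad \rho\psi'=\frac yz\exp\Big(\frac{p-U}{\theta_D}-\frac{U-c}{\theta_A}\Big). \tag{11}
$$

In particular $\rho\psi'(0)=\alpha$ and $\rho\psi'(1)=1/\beta$. Iterating (6) gives

$$
w_j=\varepsilon\sum_{i=1}^jS_{i-1}\prod_{l=i}^{j-1}\frac{\rho\psi(w_l)}{w_l},\qquad1\le j\le N+1. \tag{12}
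$$

Below, $C$ denotes a positive constant that may change from line to line. We write $g\asymp g'$ when $g/g'$ is bounded above and below by positive constants.

### 5.1 Unequal effective rates

**Theorem 6** *Fix $p,c,\delta,\phi$ and the ratio $y/z$, and let $z\to\infty$.*

(a) *If $\rho>1$, then $N=\ln z/\ln\alpha+O(1)$.*

(b) *If $\rho<1$, let $u^*$ be the largest root in $[c,p]$ of $F(u)+G(u)=F(c)$. Then*

$$
\frac Nz\to\frac1\delta\int_{u^*}^p\Big(e^{-(p-u)/\theta_D}-\frac yz\,e^{-(u-c)/\theta_A}\Big)\frac{du}u>0 .
$$

*Proof* In (6) only $\varepsilon$ varies with $z$.

(a) We have $\alpha\ge\rho>1$. By (11), $\alpha e^{-Cw}\le\rho\psi(w)/w\le\alpha$. Since $w_{j+1}\ge\rho w_j$ and $w_N\le1$, we also have $\sum_{j\le N}w_j\le\rho/(\rho-1)$. Hence (12) gives

$$
w_j\asymp\varepsilon\alpha^j\sum_{i=1}^j i\alpha^{-i}\asymp\varepsilon\alpha^j,\qquad 1\le j\le N+1.
$$

The claim follows from $w_N\le1<w_{N+1}$.

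(b) The function $K(w)=w-\rho\psi(w)$ is convex, with $K(0)=0$ and $K(1)=1-\rho$. It satisfies

$$
K(\tau(u))=\frac{F(c)-F(u)-G(u)}{F(c)}.
$$

Thus $K\le0$ on $[0,\tau(u^*)]$, and $K$ is a strictly increasing bijection from $[\tau(u^*),1]$ to $[0,1-\rho]$. Using the inverse of this bijection, define $W(s)=1/U(K^{-1}(s))$ on $[0,1-\rho]$, and set $W(s)=1/p$ for larger $s$. The function $W$ is uniformly continuous.

Put $s_j=\varepsilon S_j$ and $s_{-1}=0$. The increments of this sequence are at most $\varepsilon p$. By (6),

$$
0<s_j-K(w_j)=w_{j+1}-w_j .
$$

Fix $\zeta>0$, and call $j<N$ exceptional if this difference exceeds $\zeta$. Since $w_N\le1$, at most $1/\zeta$ indices are exceptional.

Every $j<N$ with $s_j>1-\rho+\zeta$ is exceptional, so $s_{N-1}\le1-\rho+\zeta+\varepsilon p/\zeta$. On the other hand, $w_{N+1}>1$ gives $s_N>1-\rho$. As $\zeta$ is arbitrary, $s_{N-1}\to1-\rho$.

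Now

$$
\varepsilon N=\sum_{j=0}^{N-1}\frac{s_j-s_{j-1}}{U(w_j)} .
$$

If $j$ is not exceptional and $s_j>\zeta$, then $K(w_j)>0$. Hence $1/U(w_j)=W(K(w_j))$, with $|K(w_j)-s_j|\le\zeta$. The increments belonging to the other indices total at most $\zeta+\varepsilon p/\zeta$. Letting $\varepsilon\to0$ and then $\zeta\to0$, comparison with a Riemann sum gives

$$
\varepsilon N\to\int_0^{1-\rho}W(s)\,ds .
$$

The substitution $s=K(\tau(u))$ yields the stated formula. □

### 5.2 Equal effective rates

For $\rho=1$ we give estimates that remain uniform as the ambiguity tends to zero. Let

$$
\omega=\frac m{\theta_A}+\frac m{\theta_D},\qquad\Lambda=\omega^2\hat z .
$$

**Theorem 7** *Fix $p,c,\delta$ and $\omega_0>0$. There is a constant $\Lambda_0$ such that the following hold whenever $\rho=1$, $\omega\le\omega_0$ and $\hat z\ge\delta c/m$.*

(a) *If $\Lambda\le\Lambda_0$, then $N\asymp\sqrt{\hat z}$.*

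(b) *If $\Lambda>\Lambda_0$, then $\ln\alpha\asymp\ln\beta\asymp\omega$ and*

$$
N=\frac{\ln\Lambda}{\ln\alpha}+\frac{\ln\Lambda-\ln\ln\Lambda}{\ln\beta}+O\Big(\frac1\omega\Big). \tag{13}
$$

*Both $\Lambda_0$ and the implied constants depend only on $p,c,\delta,\omega_0$.*

*Proof* Since $\psi$ is concave and fixes 0 and 1, we have $\alpha,\beta\ge1$. Also $\alpha\beta=e^\omega$, so $e^{-\omega}\le\psi'\le e^\omega$. Note that $\varepsilon\asymp1/\hat z$, and that $N\ge1$ by Corollary 1(a).

(a) This part holds for any fixed $\Lambda_0$. From $w_{j+1}\ge w_j+\varepsilon c(j+1)$ we get $\varepsilon cN^2\le2$, so $N\le C\sqrt{\hat z}$. Therefore $\alpha^N\le e^{\omega N}\le e^{C\sqrt{\Lambda_0}}$. By (12),

$$
1<w_{N+1}\le\varepsilon p(N+1)^2\alpha^N,
$$

which gives the lower bound.

(b) By (11), $me^{-\omega}\le U'\le me^{\omega}$. Hence $-(\ln\psi')'=\omega U'/m\asymp\omega$, and so $-\psi''\asymp\omega$. Comparison with parabolas through the endpoints gives

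$$
\psi(w)-w\asymp\omega\,w(1-w).
$$

Letting $w$ tend to 0 and to 1 shows that $\alpha-1$, $\beta-1$, $\ln\alpha$ and $\ln\beta$ are all of order $\omega$. The bound on $(\ln\psi')'$ also gives

$$
\alpha e^{-C\omega w}\le\frac{\psi(w)}w\le\alpha,\qquad\frac1\beta\le\frac{1-\psi(w)}{1-w}\le\frac{e^{C\omega(1-w)}}\beta. \tag{14}
$$

Sum the inequalities $w_{j+1}-w_j\ge\psi(w_j)-w_j$ over $j<N$, and use $\omega w_N(1-w_N)\le\omega_0$. This gives

$$
\omega\sum_{j=0}^Nw_j(1-w_j)\le C. \tag{15}
$$

*Step 1: leaving 0.* Let $J$ be the first index with $w_J>1/2$. By (15), $\omega\sum_{j<J}w_j\le C$. So (12) and (14) give

$$
w_j\asymp\frac{\alpha^j}{\hat z}\sum_{i=1}^ji\alpha^{-i},\qquad1\le j\le J .
$$

The sum is at most $\alpha/(\alpha-1)^2\le C/\omega^2$. If $j\ln\alpha\ge1$, its first $\lceil1/\ln\alpha\rceil$ terms show that it is also at least $1/(C\omega^2)$.

Taking $j=J$ gives $\alpha^J\ge\Lambda/C$. For large $\Lambda_0$ this implies $(J-1)\ln\alpha\ge1$, and taking $j=J-1$ then gives $\alpha^{J-1}\le C\Lambda$. Hence

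$$
J\ln\alpha=\ln\Lambda+O(1). \tag{16}
$$

In particular $\varepsilon(J+1)\le C(\ln\Lambda)/\Lambda$. Apply the inequality

$$
1-w_{j+1}\ge e^{-\omega_0}(1-w_j)-\varepsilon p(j+1)
$$

first with $j=J-1$ and then with $j=J$. For large $\Lambda_0$ we obtain $1-w_J\asymp1$ and $N\ge J+1$.

*Step 2: passing 1.* For $J\le j\le N$ let $q_j=(1-\psi(w_j))/(1-w_j)$, read as $1/\beta$ if $w_j=1$, and let $Q_j=q_J\cdots q_j$. By (15), $\omega\sum_{j=J}^N(1-w_j)\le C$. So (14) gives $Q_j\asymp\beta^{J-j}$.

The recursion (6) reads $1-w_{j+1}=q_j(1-w_j)-\varepsilon S_j$. Hence, for $J\le n\le N$,

$$
\frac{1-w_{n+1}}{Q_n}=1-w_J-E_n,\qquad E_n=\varepsilon\sum_{j=J}^n\frac{S_j}{Q_j}.
$$

By Theorem 1, $E_{N-1}\le1-w_J<E_N$. The last term of $E_N$ is at most $C$ times the preceding term, so $E_{N-1}\asymp1$. On the other hand,

$$
E_{N-1}\asymp\frac1{\hat z}\sum_{j=J}^{N-1}(j+1)\beta^{j-J}\asymp\frac N{\hat z}\cdot\frac{\beta^{N-J}-1}{\omega}.
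$$

The last step holds because the weights $\beta^{j-J}$ increase, so the weighted mean of $j+1$ lies between $N/2$ and $N$. We conclude that

$$
\omega N\,(\beta^{N-J}-1)\asymp\Lambda. \tag{17}
$$

By (16), $\omega N\ge\omega J\asymp\ln\Lambda$. Then (17) gives $\beta^{N-J}\le C\Lambda$, so $\omega(N-J)\le C\ln\Lambda$. Therefore $\omega N\asymp\ln\Lambda$. Substituting this in (17) gives

$$
(N-J)\ln\beta=\ln\Lambda-\ln\ln\Lambda+O(1).
$$

Together with (16), this proves (13). □

Under the assumptions of Theorem 7, the threshold is therefore of order $\sqrt{\hat z}$ exactly when $\omega=O(\hat z^{-1/2})$. This is the order of ambiguity per job in the heavy-traffic scaling of [4, 5]. For $y=z$ and fixed $\theta_A=\theta_D=\theta<\infty$, we have $\alpha=\beta=e^{m/\theta}$, and (13) gives the formula stated in Sect. 1.

Nature's strategy suggests why a long buffer loses its value. Her multipliers are

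$$
\kappa(x)=e^{-(u_x-c)/\theta_A}\quad(x<N),\qquad \eta(x)=e^{-(p-u_{x-1})/\theta_D}\quad(x\ge1).
$$

The first is nondecreasing in $x$ and the second is nonincreasing. She starves a short queue and slows the service of a long one, which works against the averaging that a buffer is meant to provide.

## 6 Conclusion

For the single-stage queue with constant capacities and two relative entropy penalties, we found all pairs of ambiguity levels whose optimal thresholds are ordered in every system. The opposition between arrival and departure ambiguity comes entirely from the effective rates. When those are fixed, the two act in the same direction. At effective load one, a fixed amount of either reduces the growth of the threshold from a square root to a logarithm.

The proofs rely on a stationary equation with a one-dimensional state. We do not know whether (1) also orders the time-dependent thresholds of the finite-horizon problem, or what replaces it in a tandem line with a separate ambiguity level at each station.
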